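# Kantorovich type criteria for the Gauss–Newton method beyond the majorizing sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gauss–Newton method for systems between Euclidean spaces whose derivatives have constant rank and satisfy Häußler's condition with a constant κ < 1. We apply this condition to iterates that are many steps apart, rather than only to consecutive ones. This gives an explicit convergence criterion that needs only the center Lipschitz condition and is asymptotically sharp as κ → 1. Under the full Lipschitz condition, it gives convergence in cases where the classical majorizing sequence breaks down. This happens for κ near 1 and, when the two Lipschitz constants coincide and the hypotheses hold on the Kantorovich ball, for every κ ∈ (0,1). Counterexamples show that our criteria are optimal up to an absolute factor, uniformly in κ and in both Lipschitz constants.

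*Keywords:* Gauss–Newton method; Constant rank; Semilocal convergence; Center Lipschitz condition; Sharp criterion

## 1. Introduction

Let $F:D\subseteq\mathbb R^n\to\mathbb R^m$ be continuously differentiable. The standard substitute for Newton's method when $F'(x)$ is not invertible is the Gauss–Newton method (GNM)

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\dots, \tag{1.1}$$

where $\dagger$ denotes the Moore–Penrose inverse. A Kantorovich type theorem deduces the convergence of (1.1) from bounds

$$\|F'(x_0)^\dagger F(x_0)\|\le\alpha,\qquad \|F'(x_0)^\dagger\|\le\beta \tag{1.2}$$

and from the variation of $F'$ on a ball $B(x_0,\bar r)$.

Häußler [8] proved such a theorem for systems satisfying

$$\|F'(y)^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\le\kappa\|x-y\|\quad\text{for all }x,y\in B(x_0,\bar r), \tag{1.3}$$

with $0\le\kappa<1$. His criterion is $\alpha\beta K\le(1-\kappa)^2/2$, where $K$ is a Lipschitz constant of $F'$. Argyros [1] brought in the center Lipschitz constant $K_0\le K$. Hu, Shen and Li [9, Theorem 3.1] then obtained the criterion

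$$\alpha\beta\le\frac{\Delta}{K-\Delta(K-K_0)},\qquad \Delta=\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}}. \tag{1.4}$$

This theory was extended to average Lipschitz conditions by Li, Hu and Wang [10] and to majorant conditions by Gonçalves and Oliveira [6]. Weaker sufficient conditions were found with recurrent functions by Argyros and Hilout [3,4], and with center majorants by Argyros and George [2]. For Newton's method with invertible derivative, the center Lipschitz condition alone is known to suffice; see Gutiérrez and Hernández [7] and Dubin [5].

To our knowledge, the analyses of GNM just cited control the iterates by using (1.3) for the pairs $(x_k,x_{k+1})$ only. This leads to a scalar majorizing sequence, whose exact convergence threshold is computed in Lemma 2.1. For $K=K_0$ that threshold is $\alpha\beta K\sim\frac23(1-\kappa)$ as $\kappa\to1$.

In this paper we use (1.3) at all points $y$ of a chord joining two distant iterates. We show that, for $\kappa$ near 1 and up to a critical radius, the iterates stay essentially in the ball of radius $\alpha/(1-\kappa)$, as they would for a contraction with constant $\kappa$. Under the rank assumption of [9], and for $\bar r$ as large as specified in Section 3, we obtain the following results.

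- With no Lipschitz constant $K$ at all, GNM converges if
$$\alpha\beta K_0\le\max\Big\{\frac12,\;1-(1-\kappa)^{1/3}\Big\}\,\frac{(1-\kappa)^2}{3-\kappa}.$$
For no $\kappa\in(0,1)$ can the maximum be replaced by a number larger than 1 (Theorems 3.1 and 4.1).
- With $K$, GNM converges if $\alpha\beta K_0\le(1-o(1))(1-e^{-2K_0/K})(1-\kappa)$ as $\kappa\to1$. For $K=K_0$ this raises $2/3$ to $0.864\ldots$, and the radius obtained is asymptotically optimal (Theorem 3.2).
- For $K=K_0$ and every $\kappa\in(0,1)$, GNM converges beyond the threshold of the majorizing sequence (Theorem 3.3).
- The best possible bound on $\alpha\beta$ has the order $\max\{(1-\kappa)/K,\ (1-\kappa)^2/K_0\}$ (Corollary 4.1). The bound in (1.4) has the order $(1-\kappa)^2/K$.

We do not determine the exact threshold for a fixed $\kappa$, and we claim nothing new for $\kappa=0$.

## 2. Preliminaries

Throughout, $\varepsilon:=1-\kappa\in(0,1]$, $\alpha,\beta>0$ and $0<K_0\le K$. The classical majorizing sequence is given by $s_0=0$, $\sigma_0=\alpha$ and

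$$s_{k+1}=s_k+\sigma_k,\qquad \sigma_{k+1}=\kappa\sigma_k+\frac{\beta K\sigma_k^2}{2(1-\beta K_0s_{k+1})}. \tag{2.1}$$

The function
$$g(h)=\frac{\kappa}{1-h}+\frac{Kh}{2K_0(1-h)^2}$$
increases from $\kappa$ to $\infty$ on $[0,1)$. It takes the value 1 at

$$H:=\frac{4\varepsilon}{c+\sqrt{c^2-16\varepsilon}},\qquad c=\frac K{K_0}+2+2\varepsilon. \tag{2.2}$$

In particular, $H\sim2\varepsilon K_0/(K+2K_0)$ as $\kappa\to1$.

**Lemma 2.1.** *One has $\beta K_0s_k<1$ for all $k$ if and only if $\alpha\beta K_0\le H$. In the case of equality, $\beta K_0\sigma_k=H(1-\beta K_0s_k)$ for all $k$. Moreover, $H\ge\varepsilon K_0/(2K)$.*

**Proof.** Put $h_k=\beta K_0\sigma_k/(1-\beta K_0s_k)$. Then $1-\beta K_0s_{k+1}=(1-h_k)(1-\beta K_0s_k)$, and $h_{k+1}=h_kg(h_k)$ as long as $h_k<1$. If $h_0\le H$, then all $h_k\le H$, with equality throughout if $h_0=H$. If $h_0>H$, then $h_k$ grows at least geometrically until it reaches or exceeds 1. Finally,
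$$g\Big(\frac{\varepsilon K_0}{2K}\Big)\le\frac{\kappa}{1-\varepsilon/2}+\frac{\varepsilon}{4(1-\varepsilon/2)^2}\le\frac{\kappa+\varepsilon/2}{1-\varepsilon/2}=1.\qquad\square$$

Vector norms are Euclidean and matrix norms are spectral. We shall use the following standard facts; see [12,13].

**Proposition 2.1.** *Let $A,B$ be $m\times n$ matrices.*

(a) *If $\operatorname{rank}A\le\operatorname{rank}B$ and $\|B^\dagger\|\|A-B\|<1$, then the ranks are equal and $\|A^\dagger\|\le\|B^\dagger\|/(1-\|B^\dagger\|\|A-B\|)$.*

(b) $\|A^\dagger-B^\dagger\|\le3\max\{\|A^\dagger\|,\|B^\dagger\|\}^2\,\|A-B\|$.

(c) *Orthogonal projections $\Pi,\Pi'$ of equal rank satisfy $\|(I-\Pi)\Pi'\|=\|(I-\Pi')\Pi\|$.*

## 3. Semilocal convergence analysis of the GNM

Let $B(x,r)$ denote an open ball. The *standing assumptions* are the following. The map $F$ is $C^1$ on an open set containing the closure of $B(x_0,\bar r)$, $F'(x_0)\ne0$, conditions (1.2) and (1.3) hold, and

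$$\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0),\qquad\|F'(x)-F'(x_0)\|\le K_0\|x-x_0\|\quad\text{on }B(x_0,\bar r). \tag{3.1}$$

The Lipschitz condition

$$\|F'(x)-F'(y)\|\le K\|x-y\|\quad\text{on }B(x_0,\bar r) \tag{3.2}$$

is assumed only where stated.

Replacing $F$ by $z\mapsto\beta^2K_0F(x_0+z/(\beta K_0))$ preserves $\kappa$, $K/K_0$ and, up to scaling, the iteration. Hence **in the lemmas and proofs of this section we take $x_0=0$ and $\beta=K_0=1$.**

Write $A_k=F'(x_k)$, $d_k=x_{k+1}-x_k$, $p_k=\|d_k\|$ and
$$r_k=F(x_k)+A_kd_k=(I-A_kA_k^\dagger)F(x_k),\qquad e_k=F(x_{k+1})-r_k.$$
Thus $e_k=\int_0^1(F'(x_k+td_k)-A_k)d_k\,dt$. Let $\Pi_x$ and $Q_x$ be the orthogonal projections onto $(\ker F'(x))^\perp$ and $\operatorname{im}F'(x)$.

**Lemma 3.1.** *Suppose that all points and iterates below lie in $B(0,\min\{1,\bar r\})$. Then $\operatorname{rank}F'(x)=\operatorname{rank}A_0$ and*

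$$\|F'(x)^\dagger\|\le\frac1{1-\|x\|},\qquad\|(I-\Pi_0)\Pi_x\|\le\|x\|,\qquad\|(I-Q_x)Q_0\|\le\|x\|, \tag{3.3}$$

$$p_{k+1}\le\kappa p_k+\|A_{k+1}^\dagger\|\,\|e_k\|, \tag{3.4}$$

$$\|F'(y)^\dagger(r_j-r_i)\|\le\kappa\|x_j-x_i\|\quad\text{for all }y\in[x_i,x_j]. \tag{3.5}$$

*If $x_k\to x^*$, then $F'(x^*)^\dagger F(x^*)=0$.*

**Proof.** The rank statement and the first bound follow from Proposition 2.1(a). The other two bounds in (3.3) follow from Proposition 2.1(c) and the identities
$$(I-\Pi_x)\Pi_0=(I-\Pi_x)(A_0-F'(x))^T(A_0^\dagger)^T,\qquad (I-Q_x)Q_0=(I-Q_x)(A_0-F'(x))A_0^\dagger.$$
Since $d_{k+1}=-A_{k+1}^\dagger(r_k+e_k)$, condition (1.3) gives (3.4). Applying (1.3) to $(x_i,y)$ and $(x_j,y)$ gives (3.5).

Finally, $A_k^TF(x_k)=-A_k^TA_kd_k\to0$. So $F(x^*)\in\ker F'(x^*)^T=\ker F'(x^*)^\dagger$. □

For comparison, we first record what (3.4) gives through the sequence (2.1).

**Proposition 3.1.** *Assume (3.2), $\alpha\beta K_0\le H$ and $s^*:=\lim s_k\le\bar r$. Then GNM converges to a zero $x^*$ of $F'(\cdot)^\dagger F(\cdot)$, and $\|x_k-x^*\|\le s^*-s_k$.*

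**Proof.** We have $\|e_k\|\le Kp_k^2/2$. By (3.3), (3.4) and induction, $\|x_k\|\le s_k$ and $p_k\le\sigma_k$ as long as $s_k<\min\{1,\bar r\}$. Now apply Lemma 2.1. □

**Remark 3.1.** Inequalities (3.18)–(3.21) of [9] show that the majorizing sequence used there dominates (2.1). So the hypotheses of [9, Theorem 3.1] imply those of Proposition 3.1. The three theorems below all cover cases with $\alpha\beta K_0>H$, where (2.1) breaks down.

Our first main result does not use (3.2).

**Theorem 3.1.** *Let*
$$\theta=\max\Big\{\frac12,\,1-\varepsilon^{1/3}\Big\},\qquad R_0=\frac{1-\kappa}{(3-\kappa)\beta K_0},$$
*and suppose that*

$$\alpha\le\theta(1-\kappa)\min\{\bar r,R_0\}. \tag{3.6}$$

*Then the iterates stay in $B(x_0,t^*)$, where $t^*=\alpha/(\theta(1-\kappa))$, and converge to a zero $x^*$ of $F'(\cdot)^\dagger F(\cdot)$. If $t^*<R_0$, then*
$$\|x_k-x^*\|\le\frac{\alpha q^k}{1-q},\qquad q=\kappa+\frac{2\beta K_0t^*}{1-\beta K_0t^*}<1.$$

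**Proof.** If $x_k,x_{k+1}\in B(0,\rho)$ with $\rho\le t^*$, then $\|e_k\|\le2\rho p_k$, and (3.4) gives

$$p_{k+1}\le\Big(\kappa+\frac{2\rho}{1-\rho}\Big)p_k. \tag{3.7}$$

The error bound therefore follows from the other assertions.

*Case 1: $\varepsilon\ge1/8$, so that $\theta=1/2$.* By (3.6), the polynomial $\varphi(t)=\alpha-\varepsilon t+(2+\varepsilon)t^2/2$ has real zeros. The smaller one, $\rho$, satisfies $\rho\le2\alpha/\varepsilon=t^*$. Put $t_k=\sum_{j<k}p_j$. We claim that
$$t_k<\rho\quad\text{and}\quad(1-t_k)p_k\le\varphi(t_k).$$
This is clear for $k=0$. Suppose it holds for $k$. Strict convexity gives
$$\varphi(t_k)<-\varphi'(t_k)(\rho-t_k)\le(1-t_k)(\rho-t_k),$$
so $t_{k+1}<\rho$. Since $\|e_k\|\le(2t_k+p_k/2)p_k$, (3.4) yields
$$(1-t_{k+1})p_{k+1}\le(1-t_k)p_k+\varphi'(t_k)p_k+\tfrac12p_k^2\le\varphi(t_{k+1}).$$
This proves the claim, and so $\sum p_k\le\rho$.

*Case 2: $\tau:=\varepsilon^{1/3}<1/2$.* Put
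$$\rho=\frac{\alpha}{(1-\tau/3)\varepsilon}\le t^*,\qquad\Lambda=\frac{3\alpha}{2\tau\varepsilon},\qquad E=4\alpha+\rho\Lambda+\frac32\rho^2+\frac73\rho\alpha.$$
By (3.6), $\rho\le(1-2\tau/3)\varepsilon/(2+\varepsilon)$. So the factor in (3.7) is at most $1-2\tau\varepsilon/3$. As long as the iterates lie in $B(0,\rho)$, it follows that $p_j\le\alpha$ and $\sum p_j\le\Lambda$. It remains to show that they never leave this ball.

We first check that

$$\kappa^2+E+\Lambda^2<(1-\alpha/\rho)^2. \tag{3.8}$$

We have
$$\alpha\le\frac{(1-\tau)\tau^6}2\le\frac{\tau^5}8,\qquad\Lambda\le\frac34(1-\tau)\tau^2,\qquad\rho\le\min\Big\{\frac{\tau^3}2,\frac{\tau^2}6\Big\}.$$
Hence
$$\Lambda^2+\rho\Lambda\le\frac{(1-\tau)(9-3\tau)}{16}\tau^4\le\Big(\frac9{16}-\frac{21}{32}\tau\Big)\tau^4,$$
$$4\alpha+\frac32\rho^2+\frac73\rho\alpha+\frac23\tau^7\le\Big(\frac12+\frac18+\frac1{48}+\frac16\Big)\tau^5=\frac{26}{32}\tau^5.$$
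Adding these gives $E+\Lambda^2+\frac23\tau^7\le\frac{41}{64}\tau^4<\frac23\tau^4$, that is, $E+\Lambda^2<\frac23\kappa\tau^4$. Since $1-\alpha/\rho=\kappa+\tau^4/3$, (3.8) follows.

Clearly $\|x_1\|\le\alpha<\rho$. Suppose that $x_0,\dots,x_k\in B(0,\rho)$ with $k\ge1$. Put
$$X=x_{k+1}-x_1=x_k+d_k-d_0,\qquad V=\Pi_0X,\qquad Z=X-V.$$
Since $X=\sum_{j=1}^kd_j$ and $d_j=\Pi_{x_j}d_j$, (3.3) gives $\|Z\|\le\rho\Lambda$.

For $s\in[0,1]$ write $A(s)=F'(sx_k)$ and $Q(s)=Q_{sx_k}$. Let $u=(A_0^\dagger)^TV$ and $\delta_s=(A(s)-A_0)^Tu$. Then
$$u\in\operatorname{im}A_0,\qquad\|u\|\le\|V\|,\qquad A(s)^Tu=V+\delta_s,\qquad\|\delta_s\|\le s\rho\|V\|.$$
A bar will denote the mean over $s\in[0,1]$. The vector $W=r_k-r_0$ equals $\bar Ax_k+A_kd_k-A_0d_0$. Therefore

$$\langle u,W\rangle=\|V\|^2+\langle\bar\delta,x_k\rangle+\langle\delta_1,d_k\rangle. \tag{3.9}$$

We bound the same quantity by splitting $W$ with $Q(s)$. By (3.5),
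$$\langle u,Q(s)W\rangle=\langle V+\delta_s,A(s)^\dagger W\rangle\le\tfrac12\|V+\delta_s\|^2+\tfrac12\kappa^2\rho^2.$$
Next, $(I-Q(s))W=(I-Q(s))(W-A(s)X)$, where
$$W-A(s)X=(\bar A-A(s))x_k+(A_k-A(s))d_k-(A_0-A(s))d_0.$$
So (3.1) and (3.3) give
$$\langle u,(I-Q(s))W\rangle\le s\rho\|V\|\big[(\tfrac12+s)\rho^2+(1+2s)\rho\alpha\big].$$
Add the two bounds, integrate over $s$ and compare with (3.9). We obtain
$$\|V\|^2\le\kappa^2\rho^2+\frac{\rho^2}3\|V\|^2+2\langle\bar\delta,V-x_k\rangle-2\langle\delta_1,d_k\rangle+\Big(\frac76\rho^3+\frac73\rho^2\alpha\Big)\|V\|.$$
The gain comes from the fact that $\bar\delta$ now acts only on $V-x_k=d_k-d_0-Z$, whose norm is at most $2\alpha+\rho\Lambda$. Using $\|\bar\delta\|\le\rho\|V\|/2$, we get
$$\|V\|^2\le\kappa^2\rho^2+E\max\{\rho,\|V\|\}^2.$$
By (3.8), $\kappa^2+E<1$, which excludes $\|V\|>\rho$. Consequently
$$\|X\|^2=\|V\|^2+\|Z\|^2\le(\kappa^2+E+\Lambda^2)\rho^2<(\rho-\alpha)^2.$$
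Thus $\|x_{k+1}\|<\rho$, and the induction is complete. □

Under (3.2) the iterates may travel a distance comparable with $1/(\beta K_0)$, and a single chord is then too long. The next lemma uses instead chords spanning a fixed number of steps. That number is chosen so that the path is almost straight at this scale. The choice is a pigeonhole argument of the usual energy increment type, and the emphasis on mean displacement is borrowed from the theory of nonexpansive maps [11].

**Lemma 3.2.** *For all $\Gamma,\eta>0$ there is $\varepsilon_0=\varepsilon_0(\Gamma,\eta)>0$ with the following property. Assume (3.2) and $\varepsilon\le\varepsilon_0$. Let $x_0,\dots,x_\nu$ lie in a convex set $\Omega\subseteq B(0,\min\{1,\bar r\})$ on which $\|F'(\cdot)^\dagger\|\le b$. Suppose that $P\ge\alpha$ satisfies $bKP\le\Gamma\varepsilon$ and $p_k\le P\kappa^k$ for $k<\nu$. Then*
$$\|x_\nu-x_0\|\le\frac{\alpha(1-\kappa^\nu)+\eta P}{\varepsilon}.$$

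**Proof.** Fix an integer $M\ge2$ with $18\Gamma/(M-1)\le\eta^2/4$. Put $N=M^{M^3}$ and $h=\Gamma\varepsilon$. The constants in $O(\cdot)$, and the meaning of "small $\varepsilon$", depend only on $\Gamma$ and $\eta$. We take $2N\varepsilon\le\eta/2$. The case $\nu<N$ is then trivial, so let $\nu\ge N$. Sums over $k$ run from $0$ to $\nu-N$. Define the mean velocities
$$Y_j(k)=(x_{k+j}-x_k)/j,\qquad\text{so that }\|Y_j(k)\|\le P\kappa^k.$$

*Step 1: choice of the scale.* The numbers
$$E_s=\varepsilon P^{-2}\sum_k\kappa^{-k}\|Y_{M^s}(k)\|^2,\qquad0\le s\le M^3,$$
lie in $[0,1]$. Hence $E_s-E_{s+1}\le M^{-3}$ for some $s<M^3$. Put $L=M^s$ and $J=(M-1)L$.

Let $w(k)$ be the diameter of $\{Y_L(k+iL):0\le i<M\}$. These $M$ vectors have mean $Y_{ML}(k)$, so
$$w(k)^2\le2\Big(\sum_{i<M}\|Y_L(k+iL)\|^2-M\|Y_{ML}(k)\|^2\Big).$$
Replacing $Y_L(k)$ by $Y_L(k+iL)$ increases $\sum_k\kappa^{-k}\|Y_L(k)\|^2$ by at most $NP^2$. Therefore

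$$\varepsilon\sum_k\kappa^{-k}w(k)^2\le2M(M^{-3}+N\varepsilon)P^2. \tag{3.10}$$

*Step 2: moving a chord by one step.* Fix $k\le\nu-N$ and put $p=P\kappa^k$. For $0\le i\le L$ let
$$I_i=[x_{k+i},x_{k+i+J}],\qquad X_i=x_{k+i+J}-x_{k+i},$$
and let $\bar A_i$ be the mean of $F'$ over $I_i$. All points involved are within $Np$ of each other, $\|X_i\|\le Jp$, and $bKp\le h$.

Let $i<L$ and $y\in I_i$. By (3.5),
$$\|F'(y)^\dagger(\bar A_{i+1}X_{i+1}-e_{k+i+J}+e_{k+i})\|\le\kappa\|X_i\|.$$
Take the inner product of the vector on the left with $X_{i+1}$. Use $b\|e_j\|\le hp/2$ and $2\kappa\|X_i\|\|X_{i+1}\|\le\kappa^2\|X_i\|^2+\|X_{i+1}\|^2$. This gives
$$\|X_{i+1}\|^2\le\kappa^2\|X_i\|^2+2\langle X_{i+1},F'(y)^\dagger(F'(y)-\bar A_{i+1})X_{i+1}\rangle+2Jhp^2+2\|(I-\Pi_y)X_{i+1}\|^2.$$
For each step $d_j$ contained in $X_{i+1}$, the vector
$$(I-\Pi_y)d_j=(I-\Pi_y)(A_j-F'(y))^T(A_j^\dagger)^Td_j$$
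has norm at most $Nhp$. So the last term above is $O(\varepsilon^2p^2)$. By Proposition 2.1(b), replacing $F'(y)^\dagger$ by $A_k^\dagger$ also costs $O(\varepsilon^2p^2)$. Hence

$$\|X_{i+1}\|^2\le\kappa^2\|X_i\|^2+2\langle X_{i+1},A_k^\dagger(F'(y)-\bar A_{i+1})X_{i+1}\rangle+2Jhp^2+O(\varepsilon^2p^2). \tag{3.11}$$

*Step 3: moving it by $L$ steps.* Let $\phi(y)=\langle X_1,A_k^\dagger F'(y)X_1\rangle$. This function has Lipschitz constant at most $J^2hp$. Denote its mean over $I_i$ by $\bar\phi_i$.

For $i=0$, choose $y$ in (3.11) to minimize $\phi$ on $I_0$. For $1\le i<L$, average (3.11) over $y\in I_i$, and then replace $X_{i+1}$ by $X_1$ in the inner product. The replacement costs at most $8LJhp^2$, because $\|A_k^\dagger(\bar A_i-\bar A_{i+1})\|\le h$ and $\|X_{i+1}-X_1\|\le2Lp$. The inner product term becomes $2(\bar\phi_i-\bar\phi_{i+1})$.

Now chain the $L$ inequalities. The terms added to $\kappa^2\|X_i\|^2$ are $O(\varepsilon p^2)$, so their weights $\kappa^{2(L-1-i)}$ may be replaced by 1 at the cost $O(\varepsilon^2p^2)$. The means then telescope:

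$$\|X_L\|^2\le\kappa^{2L}\|X_0\|^2+2\big(\min_{I_0}\phi-\bar\phi_L\big)+L(2J+8LJ)hp^2+O(\varepsilon^2p^2). \tag{3.12}$$

The point of $I_L$ with parameter $t\in[0,1]$ is
$$x_k+tX_0+L\big[(1-t)Y_L(k)+tY_L(k+J)\big].$$
Both the bracket and $X_0/J$ lie in the convex hull of the vectors defining $w(k)$. So this point is within $Lw(k)$ of $x_k+(t+L/J)X_0$. The latter point lies on $I_0$ unless $t>1-1/(M-1)$, and it is always within $Lp$ of $I_0$. Hence
$$\min_{I_0}\phi-\bar\phi_L\le J^2hp\,L\Big(w(k)+\frac p{M-1}\Big).$$
Insert this in (3.12), divide by $J^2$ and use $2pw\le p^2/M+Mw^2$. For small $\varepsilon$ we obtain

$$\|Y_J(k+L)\|^2\le\kappa^{2L}\|Y_J(k)\|^2+Lh\Big(\frac{14P^2\kappa^{2k}}{M-1}+Mw(k)^2\Big). \tag{3.13}$$

*Step 4: summation.* Put
$$G_k=\max\{\|Y_J(k)\|^2-\alpha^2\kappa^{2k},0\},\qquad T=\sum_k\kappa^{-k}G_k.$$
By (3.4), $p_j\le(1+h)^j\alpha$. Hence $G_k=O(\varepsilon P^2)$ for $k<L$. From (3.13) and (3.10) we get, for small $\varepsilon$,
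$$T\le O(\varepsilon P^2)+\kappa^LT+\kappa^{-L}\,\frac{17L\Gamma P^2}{M-1}.$$
Since $1-\kappa^L=L\varepsilon(1+O(\varepsilon))$, it follows that $\varepsilon T\le18\Gamma P^2/(M-1)\le\eta^2P^2/4$ for small $\varepsilon$. By the Cauchy–Schwarz inequality,
$$\sum_k\sqrt{G_k}\le\sqrt{T/\varepsilon}\le\frac{\eta P}{2\varepsilon}.$$
Finally, $\sum_kY_J(k)=J^{-1}\sum_{i<J}(x_{\nu-N+1+i}-x_i)$ differs from $x_\nu-x_0$ by at most $2NP$. Therefore
$$\|x_\nu-x_0\|\le2NP+\sum_k\big(\alpha\kappa^k+\sqrt{G_k}\big)\le\frac{\alpha(1-\kappa^\nu)+\eta P}\varepsilon.\qquad\square$$

**Theorem 3.2.** *For each $\theta\in(0,1)$ there is $\kappa_\theta<1$, depending only on $\theta$, with the following property. Assume (3.2), $\kappa\ge\kappa_\theta$ and*

$$\alpha\le\theta(1-\kappa)\min\{\bar r,R_1\},\qquad R_1=\frac{1-e^{-2K_0/K}}{\beta K_0}. \tag{3.14}$$

*Then the iterates stay in $B(x_0,t^*)$, where $t^*=\alpha/(\theta(1-\kappa))$, and converge to a zero $x^*$ of $F'(\cdot)^\dagger F(\cdot)$. Moreover,*
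$$\|x_k-x^*\|\le\frac{\alpha\kappa^k}{(1-\theta^{1/4})(1-\kappa)}.$$

**Proof.** Put
$$a=\frac\alpha\varepsilon,\qquad y_j=a(1-\kappa^j),\qquad\eta=\theta^{-1/2}-1,\qquad C=\frac1{1-\theta^{1/4}},\qquad P=C\alpha.$$
Then $y_j+\eta a<(1+\eta)a=\sqrt\theta\,t^*$. Since $K\ge1$, we have $t^*\le R_1\le\min\{1-e^{-2},2/K\}$. So on $\Omega=B(0,t^*)$ we may take $b=e^2$, and then $bKP\le2e^2C\varepsilon$. Choose $\kappa_\theta\ge\theta^{1/4}$ so that
$$1-\kappa_\theta\le\min\Big\{\frac\eta{2C},\ \varepsilon_0\Big(2e^2C,\frac\eta{2C}\Big)\Big\}.$$

We prove by induction that $\|x_{j+1}\|\le y_j+\eta a$. Suppose this holds for all $j<\nu$, where $\nu\ge0$. For these $j$, (3.4) gives
$$p_{j+1}\le\kappa p_j(1+c_jp_j),\qquad c_j=\frac K{2\kappa(1-\eta a-y_j)}.$$
Since $\alpha\kappa^j=y_{j+1}-y_j$ and $-\log(1-t)$ is convex,
$$\alpha\sum_{j<\nu}c_j\kappa^j\le\frac K{2\kappa}\int_0^{\sqrt\theta R_1}\frac{dy}{1-y}\le\frac{\sqrt\theta}\kappa\le\theta^{1/4}.$$
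The numbers $\pi_j=p_j/\kappa^j$ satisfy $\pi_{j+1}\le\pi_j(1+c_j\kappa^j\pi_j)$. Using $t(1+ct)\le t/(1-ct)$ for $0\le ct<1$, we get successively
$$\pi_j\le\frac{\alpha}{1-\alpha\sum_{i<j}c_i\kappa^i}\le P\qquad(j\le\nu).$$
Lemma 3.2 now gives $\|x_\nu\|\le y_\nu+\eta a/2$. Also $p_\nu\le P=C\varepsilon a\le\eta a/2$. Hence $\|x_{\nu+1}\|\le y_\nu+\eta a$, which completes the induction.

Thus all iterates lie in $\Omega$ and $p_j\le P\kappa^j$ for all $j$. The theorem follows. □

The value of $\kappa_\theta$ provided by this proof is extremely close to 1. The next result shows that a chord of two steps already gives a gain for every positive $\kappa$, although a small one.

**Theorem 3.3.** *Let $0<\kappa<1$ and $K=K_0$. There is $H'>H$, depending only on $\kappa$, such that GNM converges to a zero of $F'(\cdot)^\dagger F(\cdot)$ whenever (3.2) holds, $\bar r\ge1/(\beta K)$ and $\alpha\beta K\le H'$.*

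**Proof.** Since $\alpha$ is only an upper bound in (1.2), it suffices to treat one value $\alpha>H$ depending only on $\kappa$. For $\alpha$ near $H$ we have $s_3<1$. Hence $\|x_j\|\le s_j$ and $p_j\le\sigma_j$ for $j\le3$. We may assume $d_2\ne0$. Put
$$v=\frac{d_2}{p_2},\qquad b=\frac1{1-s_2},\qquad\lambda=\frac{\kappa\sigma_0}{2\sigma_1}\in(0,\tfrac12].$$
From $d_2=-A_2^\dagger(r_1+e_1)$ and $r_1=r_0+e_0+A_1d_1$ we obtain
$$p_2+\lambda\langle v,d_1\rangle=-\big\langle v,A_2^\dagger\big[(1-\lambda)r_1+\lambda r_0+\lambda e_0+e_1-\lambda(A_2-A_1)d_1\big]\big\rangle.$$
Let $\omega(t)=F'(x_1+td_1)d_1$. Then
$$\|e_1-\lambda(A_2-A_1)d_1\|=\Big\|\int_0^1(1-t-\lambda)\omega'(t)\,dt\Big\|\le(\tfrac12-\lambda+\lambda^2)\sigma_1^2.$$
Applying (1.3) to $(x_1,x_2)$ and $(x_0,x_2)$, we find
$$p_2+\lambda\langle v,d_1\rangle\le\kappa\sigma_1+\lambda\kappa\sigma_0+b\Big(\frac{\lambda\sigma_0^2}2+\Big(\frac12-\lambda+\lambda^2\Big)\sigma_1^2\Big)=\sigma_2+\lambda\sigma_1-\frac{b\kappa^2\sigma_0^2}4.$$
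The equality uses $\sigma_2=\kappa\sigma_1+b\sigma_1^2/2$ and $\sigma_0^2/2=(b^{-1}+\sigma_1)(\sigma_1-\kappa\sigma_0)$.

So the numbers $\xi=\sigma_2-p_2\ge0$ and $\zeta=\sigma_1-\langle v,d_1\rangle\in[0,2\sigma_1]$ satisfy $\xi+\zeta\ge\kappa^2\sigma_0^2/4$. Since $\|d_1+d_2\|^2\le(\sigma_1+p_2)^2-2p_2\zeta$,
$$(\sigma_1+\sigma_2)^2-\|d_1+d_2\|^2\ge\xi(2\sigma_1+\sigma_2)+(\sigma_2-\xi)\zeta\ge\sigma_2(\xi+\zeta).$$
Therefore
$$\|x_3\|\le\hat s:=\sigma_0+\sqrt{(\sigma_1+\sigma_2)^2-\kappa^2\sigma_0^2\sigma_2/4}<s_3.$$
At $\alpha=H$, Lemma 2.1 gives $\sigma_3=H(1-s_3)<H(1-\hat s)$. Both $\sigma_3$ and $\hat s$ are continuous functions of $\alpha$ and $\kappa$ alone. Hence $\sigma_3<H(1-\hat s)$ also holds at some $\alpha=H'>H$.

For this value, $p_3\le H(1-\|x_3\|)$. Proposition 3.1 now applies at the initial point $x_3$, with $\beta=1/(1-\|x_3\|)$, $K_0=K=1$ and radius $1-\|x_3\|$. □

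## 4. Optimality of the criteria

A counterexample must satisfy (1.3) for all pairs of points. We obtain such examples by realizing as GNM the Newton-like iteration for $f+\Psi=0$ in which $\Psi$ is not differentiated (for that iteration see [14]).

**Lemma 4.1.** *Let $f:\mathbb R^l\to\mathbb R^l$ have a Lipschitz continuous, invertible derivative. Let $\psi_1,\dots,\psi_l:\mathbb R\to\mathbb R$ be Lipschitz, and put $\Psi(x)=(\psi_i(f_i(x)))_i$. Suppose that on a closed ball $\Omega$ centered at $x_0$,*

$$\|f'(y)^{-1}(\Psi(x)-\Psi(y))\|\le\kappa'\|x-y\|. \tag{4.1}$$

*Then for each $\eta>0$ there is a $C^1$ map $F$ from a neighborhood of $\Omega$ into $\mathbb R^{2l}$ with the following properties on $\Omega$:*

- *$\operatorname{rank}F'=l$, $\|F'^\dagger\|=\|f'^{-1}\|$ and $F'^\dagger F=f'^{-1}(f+\Psi)$;*
- *(1.3) holds with the constant $\kappa'+\eta$;*
- *the Lipschitz and center Lipschitz constants of $F'$ exceed those of $f'$ by at most $\eta$.*

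**Proof.** Work on a bounded open interval containing $0$ and all the sets $f_i(\Omega)$. For large $R$ put
$$G_i(s)=s+\psi_i(s),\qquad\varrho_i(s)=\Big(R^2+2\int_0^sG_i-G_i(s)^2\Big)^{1/2},\qquad\vartheta_i(s)=\int_0^s\frac{\psi_i'}{\varrho_i}.$$
Let $T_i=(\cos\vartheta_i,\sin\vartheta_i)$, $N_i=(-\sin\vartheta_i,\cos\vartheta_i)$ and $\gamma_i=G_iT_i+\varrho_iN_i$. Differentiation gives $\gamma_i'=T_i$ almost everywhere, and hence everywhere.

Define $F=(\gamma_i\circ f_i)_i$. Then $F'=Uf'$, where the block diagonal matrix $U$ has the orthonormal columns $T_i\circ f_i$. Thus $F'^\dagger=f'^{-1}U^T$, which gives the first assertion. The third holds because $U$ has Lipschitz constant $O(1/R)$.

The vector in (1.3) is $f'(y)^{-1}$ applied to the vector with components
$$\varrho_i(s)\sin(\vartheta_i(t)-\vartheta_i(s)),\qquad s=f_i(x),\quad t=f_i(y).$$
Since $\varrho_i=R+O(1/R)$, each component equals $\psi_i(t)-\psi_i(s)+O(R^{-2})|t-s|$. The second assertion follows for large $R$. □

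**Theorem 4.1.** *Let $0<\kappa<1$, $0<K_0\le K$, $\bar r>0$ and $\beta=1$. In each case below there is a map $F$ that satisfies the standing assumptions and has the stated properties.*

(i) *If $\alpha>(1-\kappa)\bar r$: (3.2) holds, and $F'(\cdot)^\dagger F(\cdot)$ has no zero in the closure of $B(x_0,\bar r)$.*

(ii) *If $\alpha K_0>(1-\kappa)^2/(3-\kappa)$: $F'$ is Lipschitz with some constant, and GNM does not converge.*

(iii) *If $\alpha>\min\{4\varepsilon/K_0,\ \kappa^{-1}(4\varepsilon/K+2\varepsilon^2/K_0)\}$: (3.2) holds, and GNM does not converge.*

**Proof.** We construct $f$ and $\Psi$, and apply Lemma 4.1 on a ball containing $B(x_0,\bar r)$ and the whole orbit. The hypotheses on $\alpha$ are strict, so the constructions can be run with slightly smaller values of $\alpha,\kappa,K_0,K$. It therefore suffices to attain these constants up to an arbitrarily small error.

(i) Take $f(x)=x$, $\Psi(x)=-\alpha-\kappa x$ and $x_0=0$. The only zero of $f+\Psi$ is $\alpha/\varepsilon>\bar r$.

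(ii) By scaling, let $K_0=1$. Choose $\delta$ with $\varepsilon/(3-\kappa)<\delta<\min\{1,\alpha/\varepsilon\}$. Put $\xi_k=\alpha(1-\kappa^k)/\varepsilon$, and fix $j$ with $\xi_{j-1}>\delta$. Let $\lambda=\kappa(1-\delta)/(1+\delta)$. The choice of $\delta$ gives
$$1-\delta<\frac{2(1-\delta)}{1+\lambda}<1+\delta.$$
So there is a smooth, odd, compactly supported function $w$ with
$$|w'|\le\delta,\qquad w'(1)=-\delta,\qquad1+w(1)=\frac{2(1-\delta)}{1+\lambda}.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\xi_{j-1}]$ and $\chi=1$ on $[\xi_j,\infty)$. For small $a>0$ define
$$f(\xi,\zeta)=\big(\xi,\ \zeta+a\chi(\xi)w(\zeta/a)\big),\qquad\Psi=(-\alpha-\kappa f_1,\ \lambda f_2),\qquad x_0=\big(0,\ a(-\lambda)^{-j}\big).$$
Uniformly in $(\xi,\zeta)$, we have $f'=\operatorname{diag}(1,\mu)+O(a)$ with $|\mu-1|\le\delta$. Hence (4.1) holds with $\kappa'=\kappa+O(a)$. Also $f'=I$ for $\xi\le\xi_{j-1}$, and elsewhere
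$$\|f'(x)-I\|\le\delta+O(a)<\xi_{j-1}\le\|x-x_0\|.$$
So the center Lipschitz constant is at most 1. The first step has length $\alpha+O(a)$.

The first coordinate of $x_k$ is $\xi_k$, and $\chi'(\xi_k)=0$ for all $k$. The second coordinate satisfies $\zeta_{k+1}=-\lambda\zeta_k$ for $k<j$, so $\zeta_j=a$. If $k\ge j$ and $\zeta_k=\pm a$, then
$$\zeta_{k+1}=\zeta_k\Big(1-\frac{(1+\lambda)(1+w(1))}{1-\delta}\Big)=-\zeta_k.$$
Thus the iterates do not converge.

(iii) Put $p=4\varepsilon/K$. Let $j\ge1$ be the least integer such that
$$c:=p(\kappa^{-j}-1)/\varepsilon\ge2\varepsilon/K_0,$$
and put $\alpha_0=p\kappa^{-j}$. By minimality of $j$, $\alpha_0<\kappa^{-1}(p+2\varepsilon^2/K_0)$. Define $x_0=0$, $f(0)=0$ and
$$f'(x)=1+K\max\{0,\min\{x-c,\ c+p-x\}\},\qquad\Psi(x)=-\alpha_0-\kappa c+\kappa|x-c|.$$
Since $f'\ge1$, the function $\Psi\circ f^{-1}$ is Lipschitz and (4.1) holds with $\kappa'=\kappa$. The bump in $f'$ has slope $\pm K$ and height $2\varepsilon\le K_0c$, so both Lipschitz conditions hold.

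The first step has length $\alpha_0$, and $x_k=\alpha_0(1-\kappa^k)/\varepsilon$ for $k\le j$. In particular $x_j=c$. Now $f'(c)=f'(c+p)=1$, and
$$(f+\Psi)(c)=-p,\qquad(f+\Psi)(c+p)=\frac{Kp^2}4+\kappa p=p.$$
So the iterates alternate between $c$ and $c+p$.

The same construction with $K_0$ in place of $K$ and with $j=c=0$ has $\alpha_0=4\varepsilon/K_0$. It gives the other bound. □

Parts (i) and (ii) show that neither $(1-\kappa)\bar r$ nor $(1-\kappa)R_0$ can be exceeded in (3.6). Since $\theta\to1$ as $\kappa\to1$, both the criterion and the radius of Theorem 3.1 are asymptotically sharp. Part (i) also shows that the radius of Theorem 3.2 is asymptotically sharp, and so is the criterion (3.14) when $\bar r\le R_1$. We do not know whether $R_1$ can be increased.

**Corollary 4.1.** *Let $0<\kappa<1$, $\bar r\ge1/(\beta K_0)$ and*
$$\Theta=\max\Big\{\frac{1-\kappa}{2K},\ \frac{(1-\kappa)^2}{2(3-\kappa)K_0}\Big\}.$$
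*Under the standing assumptions and (3.2), GNM converges if $\alpha\beta\le\Theta$. If $\alpha\beta>40\,\Theta$, it fails to converge for some $F$ satisfying the same assumptions.*

**Proof.** Convergence follows from Lemma 2.1, Proposition 3.1 and Theorem 3.1. If $\kappa\le1/2$, then
$$\frac{4\varepsilon}{K_0}\le\frac{8(2+\varepsilon)}\varepsilon\,\Theta\le40\,\Theta.$$
If $\kappa\ge1/2$, then
$$\frac1\kappa\Big(\frac{4\varepsilon}K+\frac{2\varepsilon^2}{K_0}\Big)\le2(8+10)\Theta.$$
In both cases Theorem 4.1(iii) applies after scaling to $\beta=1$. □

**Example 4.1.** Let $\kappa=0.999$, $K=10^5K_0$ and $\bar r\ge1/(\beta K_0)$. The largest admissible value of $\alpha\beta K_0$ is about $5.0\cdot10^{-12}$ for (1.4), about $2.0\cdot10^{-8}$ for the sequence (2.1), and about $4.5\cdot10^{-7}$ for Theorem 3.1. By Theorem 4.1(ii), no criterion independent of $K$ can admit $5\cdot10^{-7}$.
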